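\documentclass[11pt,reqno]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{thh}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Large deviations for Kerov's interlacing sequences\\ of Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalues of an $N\times N$ real Wigner matrix and of its $(N-1)\times(N-1)$ corner define a rectangular Young diagram, whose limit shape was found by Bufetov. Let the entries be i.i.d.\ copies of a centered variable $Z$ of variance one. We prove that the rescaled diagram satisfies a large deviation principle in the uniform norm, with speed $N$ and a good rate function, if and only if $x^{-2}\log\P(\pm Z>x)$ have limits in $[-\infty,0)$. This covers every bounded $Z$. Under this condition the rate function is given by a variational formula over block Jacobi matrices. Below a positive level it is explicit, and the law of $Z$ enters only the terms for the center and the area of the diagram. For small deviations this gives the exact exponential rate of convergence in Bufetov's theorem.
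\end{abstract}

\section{Introduction}

Kerov \cite{Ker} encodes interlacing sequences $x_1\ge y_1\ge x_2\ge\dots\ge y_{n-1}\ge x_n$ by the \emph{rectangular Young diagram}
\[
w(x)=\sum_i|x-x_i|-\sum_j|x-y_j| .
\]
It lies in the space $\mathcal D$ of \emph{continual diagrams}, that is, of $1$-Lipschitz functions equal to $|x-a|$ for some $a$ and all large $|x|$. We give $\mathcal D$ the uniform distance $\|w-\tilde w\|$. A diagram $w$ is determined by a compactly supported probability measure $\mu_w$, its transition measure (see Section 2).

Let $Z$ be a real random variable with $\E Z=0$ and $\E Z^2=1$. Let $X_N$ be the symmetric $N\times N$ matrix whose entries on and above the diagonal are independent copies of $Z$, and put $H_N=X_N/\sqrt N$. Denote by $w_N$ the diagram built from the eigenvalues of $H_N$ and those of its upper left $(N-1)\times(N-1)$ corner. The Vershik--Kerov--Logan--Shepp curve is
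\[
\Omega(x)=\tfrac2\pi\Big(x\arcsin\tfrac x2+\sqrt{4-x^2}\Big)\quad(|x|\le2),\qquad \Omega(x)=|x|\quad(|x|\ge2).
\]

\begin{thh}[\cite{Buf}, Theorem 1]
If all moments of $Z$ are finite, then $\|w_N-\Omega\|\to0$ in probability.
\end{thh}

We determine when this convergence is governed by a large deviation principle (LDP) with speed $N$, and we find the rate function. The relevant condition is
\begin{equation}\label{T}
\theta_\pm:=-\lim_{x\to\infty}x^{-2}\log\P(\pm Z>x)\quad\text{exist and lie in }(0,\infty].\tag{T}
\end{equation}
Put $\iota(x)=\theta_\pm x^2$ for $\pm x>0$, and $\iota(0)=0$. Let $\Lambda(\lambda)=\log\E e^{\lambda Z}$, with Legendre transform $\Lambda^*$. For $1\le l\le d$, let $\pi_{l,d}$ be the law of a vector $\zeta\in\R^d$ with independent coordinates, the first $l$ distributed as $Z$ and the others standard Gaussian. For symmetric $d\times d$ matrices $Q$, $A$ and $B\ge0$ set
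\begin{gather*}
\Gamma_{l,d}(Q)=\sup_{T=T^t}\big(\tr TQ-\log\E e^{\zeta^tT\zeta}\big),\qquad\Gamma=\Gamma_{1,1},\\
\Phi(A,B)=\tfrac14\tr A^2+\tfrac12\tr(B^2-1-\log B^2).
\end{gather*}

A \emph{configuration} consists of integers $1\le l\le d$, a number $t>0$, and a semi-infinite block Jacobi matrix $J$ with $d\times d$ blocks. Its diagonal blocks $A_0,A_1,\dots$ are symmetric, its off-diagonal blocks $B_0,B_1,\dots$ are positive semidefinite, and $A_m=0$, $B_m=1$ for large $m$. Let $w_J$ be the diagram whose transition measure is the spectral measure of $J$ at the first basis vector. Define
\begin{equation}\label{cost}
\cost=\sum_{i\le l,\ i\le j}\iota\big(A_0(i,j)\big)+\frac{t^2}2\sum_{i,j>l}\Lambda^*\Big(\frac{A_0(i,j)}t\Big)+\Gamma_{l,d}(B_0^2)+\sum_{m\ge1}\Phi(A_m,B_m),
\end{equation}
\[
I_Z(w)=\lim_{r\downarrow0}\ \inf\{\cost:\ \text{configurations with }\|w_J-w\|<r\}.
\]

\begin{theorem}\label{th1}
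The diagrams $w_N$ satisfy an LDP in $\mathcal D$ with speed $N$ and a good rate function if and only if \eqref{T} holds. In that case the rate function is $I_Z$.
\end{theorem}

At low levels the variational problem can be solved. Let $a_0,b_0,a_1,b_1,\dots$ be the diagonal and off-diagonal Jacobi coefficients of $\mu_w$, stopped at the first vanishing $b_m$ if there is one. Here $a_0$ is the center $a$ of $w$, and $b_0^2$ is half the area between $w$ and $|x-a|$. Put
\[
I(w)=\iota(a_0)+\Gamma(b_0^2)+\sum_{m\ge1}\Phi(a_m,b_m).
\]
Section 6 expresses $I$ directly through the slope of $w$.

\begin{theorem}\label{th2}
Assume \eqref{T}.

a) We have $I_Z\le I$, and there is $c_0>0$, depending on the law of $Z$, such that $I_Z(w)=I(w)$ whenever $I_Z(w)<c_0$. In particular, $I_Z$ vanishes only at $\Omega$.

b) If $\Lambda(\lambda)>\lambda^2/2$ for some $\lambda$ (for example, if $\E Z^3\ne0$), then $I_Z(w)<I(w)$ for some $w$.
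\end{theorem}

Thus under \eqref{T} the probability that $\|w_N-\Omega\|\ge\eps$ is exponentially small for every $\eps>0$. For small $\eps$ we obtain the exponent.

\begin{corollary}
Assume \eqref{T}. For all sufficiently small $\eps>0$,
\[
\lim_{N\to\infty}\frac1N\log\P(\|w_N-\Omega\|\ge\eps)=-\mathcal I(\eps),\qquad\mathcal I(\eps):=\inf_{\|w-\Omega\|\ge\eps}I(w).
\]
As $\eps\to0$ we have $\mathcal I(\eps)\sim\eps^2/(2v)$, where, with $\theta=\min(\theta_+,\theta_-)$,
\[
v=\max_{|x|\le2}\bigg[2+\Big(\frac1{2\theta}-2\Big)\Big(\frac{x\sqrt{4-x^2}+4\arcsin\frac x2}{2\pi}\Big)^2+(\E Z^4-3)\frac{(4-x^2)^3}{9\pi^2}\bigg].
\]
\end{corollary}

Bufetov's theorem strengthened a result of Kerov \cite{Ker1} on random hyperplanes. Erd\H{o}s and Schr\"oder \cite{ES} found the fluctuations of $w_N$, which are of order $N^{-1/2}$. Their limiting variance at $x$ is the bracket above with $1/(2\theta)$ replaced by $1$. Sodin \cite{Sod} studied the limit shape and the fluctuations through the spectral measure of $H_N$ at a basis vector, and we take the same point of view.

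For the Gaussian ensembles, the LDP for this spectral measure is due to Gamboa and Rouault \cite{GR}. Gamboa, Nagel and Rouault \cite{GNR,GNR2} treated invariant ensembles and matrix-valued measures, and derived the Killip--Simon sum rule \cite{KS} in this way. These works use exact formulas that general Wigner matrices lack. For non-Gaussian entries the closest results concern the largest eigenvalue. They are due to Guionnet and Husson \cite{GH}, Augeri, Guionnet and Husson \cite{AGH}, and Cook, Ducatez and Guionnet \cite{CDG}, and rely on spherical integrals. For that statistic, \cite{AGH,CDG} discovered both the localization on single coordinates or on about $\sqrt N$ coordinates and the universality of small deviations. Our proofs instead compare the Lanczos algorithm for $X_N$ with the one for the GOE.

\begin{remark}
In \eqref{cost}, the first $l$ indices stand for single rows of $X_N$, one of which is the last row. The other $d-l$ indices stand for groups of $t\sqrt N$ rows. The first two terms pay for the entries among these rows. The third pays for their coupling to the rest of the matrix, which behaves as a GOE matrix and contributes the fourth. We do not treat the Wishart case of \cite{Buf}.
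\end{remark}

Section 2 collects known facts, and Section 3 contains the comparison with the GOE. Theorems \ref{th1} and \ref{th2}\,a) are proved in Sections 4 and 5. Section 6 uses the sum rule to prove Theorem \ref{th2}\,b) and the Corollary.

\section{Continual Young diagrams and Jacobi matrices}

We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm and $\|\cdot\|$ for the operator norm. Restrictions to sets of indices are written $x_S$, $V_S$ (rows) and $H_{US}$. The last basis vector of $\R^N$ is $e$.

The transition measure is defined by
\begin{equation}\label{MK}
\mathcal C_w(z):=\int\frac{d\mu_w(x)}{z-x}=\frac1z\exp\Big(-\frac12\int\frac{w'(x)-\sgn x}{z-x}\,dx\Big).
\end{equation}

\begin{lemma}[\cite{Ker}; see also \cite{Sod}, 2.2.2]\label{kerov}
The map $w\mapsto\mu_w$ is a homeomorphism from the diagrams that equal $|x-a|$ outside $[-L,L]$, with $|a|\le L$, onto the probability measures on $[-L,L]$.
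\end{lemma}

So these diagrams form a compact set, on which uniform convergence means convergence of the moments of $\mu_w$. By Cramer's rule, $\mu_{w_N}$ is the spectral measure of $H_N$ at $e$.

Condition \eqref{T} makes $Z$ sub-Gaussian. A symmetric $n\times n$ matrix $X$ with independent, centered, uniformly sub-Gaussian entries satisfies
\begin{equation}\label{norm}
\P(\|X\|>L\sqrt n)\le e^{-cL^2n}\qquad(L\ge L_0),
\end{equation}
see \cite[Section 4.4]{Ver}. Hence $w_N$ is exponentially tight under \eqref{T}.

Let $G$ be an $n\times n$ GOE matrix, that is, a standard Gaussian vector for the scalar product $\langle A,B\rangle_*=\frac12\tr AB$ on symmetric matrices. The corresponding norm is $|\cdot|_*$. Let $V_1$ be an $n\times d$ matrix with orthonormal columns. The \emph{Lanczos algorithm} defines mutually orthogonal frames $V_m$ and coefficients $A_m$, $B_m\ge0$ by
\[
n^{-1/2}GV_m=V_{m-1}B_{m-1}+V_mA_m+V_{m+1}B_m,\qquad V_0=0 .
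\]
The following is the block form of the tridiagonal model \cite{Tro,DE}; compare \cite{GNR2}.

\begin{lemma}\label{goe}
Fix $k$ and $d$. The matrices $A_1,B_1,\dots,A_k,B_k$ and the frame $(V_2,\dots,V_{k+1})$ are independent, and the frame is uniformly distributed in $V_1^\perp$. The law of the coefficients does not depend on $V_1$. It satisfies an LDP with speed $n$ and good rate function $\sum_{m=1}^k\Phi(A_m,B_m)$.
\end{lemma}

\begin{proof}
Given the first $m-1$ steps, the compression of $G$ to $(V_1,\dots,V_{m-1})^\perp$ is again a GOE matrix. So $\sqrt nA_m$ is a $d\times d$ GOE matrix, and $\sqrt nV_{m+1}B_m$ is an independent standard Gaussian matrix with columns in $(V_1,\dots,V_m)^\perp$. Its polar factors are independent, and Cram\'er's theorem applies to the Wishart matrix $B_m^2$.
\end{proof}

\section{Comparison with the GOE}

In this section $X$ is an $n\times n$ Wigner matrix with sub-Gaussian entries $Z$, independent of $G$. For $\delta\in(0,1)$ put
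\[
X^\delta=\sigma X+\delta G,\qquad\sigma=\sqrt{1-\delta^2}.
\]
An integer $k$ is fixed. The terms $o(n)$ may depend on $k$, $\delta$ and other fixed constants, and are uniform in everything else.

Let $K\subset\R^n$ be a subspace of dimension at most $k$. Let $V$ be a matrix whose columns are an orthonormal basis of $K$, and let $r_1,\dots,r_n$ be its rows. Denote by $E_K$ the space of symmetric matrices whose compression to $K^\perp$ vanishes, by $d_K$ its dimension, and by $\Pi_K$ the orthogonal projection onto it. Knowing $\Pi_KX$ is the same as knowing $XV$. Let $R_K(A)$, $A\in E_K$, be the ratio of the continuous densities of $\Pi_KX^\delta$ and $\Pi_KG$.

A \emph{query procedure} successively chooses at most $k$ orthonormal vectors and is told their images under a matrix. Each choice, including the decision to stop, is a measurable function of the earlier answers. The transcript determines the span $K$ of the queries and the projection $A$ of the matrix onto $E_K$. The Lanczos algorithm is an example. The next lemma rests on Gaussian conditioning of the kind used in \cite{Bol}.

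\begin{lemma}\label{query}
The law of the transcript for $X^\delta$ has density $R_K(A)$ with respect to its law for $G$.
\end{lemma}

\begin{proof}
Let $f$ be the density of the law of $X^\delta$ with respect to that of $G$. By induction on the number of queries, $G-\Pi_KG$ is standard Gaussian in $E_K^\perp$ given the transcript. So the conditional expectation of $f(G)$ is the Gaussian average of $f$ over $A+E_K^\perp$. This average is $R_K(A)$.
\end{proof}

For $T\in E_K$, tilt the law of $X^\delta$ by $e^{\langle T,X^\delta\rangle_*}$. It becomes the law of $\sigma X'+\delta G+\delta^2T$, where $X'$ has independent tilted entries. Therefore
\begin{equation}\label{tilt}
R_K(A)=e^{|A-T|_*^2/2+\Delta(T)}\cdot\delta^{-d_K}\,\E\exp\Big(-\frac{|A-\delta^2T-\sigma\Pi_KX'|_*^2}{2\delta^2}\Big),
\end{equation}
where
\[
\Delta(T)=\sum_{i<j}\Big[\Lambda(\sigma T_{ij})-\frac{\sigma^2T_{ij}^2}2\Big]+\sum_i\Big[\Lambda\Big(\frac{\sigma T_{ii}}2\Big)-\frac{\sigma^2T_{ii}^2}4\Big].
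\]
With a constant $C_Z$ depending only on the law of $Z$, we have
\begin{gather}
\Delta(T)\le C_Z\sum_{i,j}\omega(T_{ij}),\qquad\omega(x):=\min(|x|^3,x^2),\label{Delta}\\
\frac{|\E e^{(\lambda+ix)Z}|}{\E e^{\lambda Z}}\le e^{-x^2/2+\chi(\lambda,x)},\qquad\chi(\lambda,x):=x^2\min\big(\tfrac12,C_Z(|\lambda|+|x|)\big).\label{chi}
\end{gather}
Near the origin both bounds follow from Taylor's formula. Away from it, the first is sub-Gaussianity and the second is trivial.

\begin{lemma}\label{low}
If $|V_{ij}|\le n^{-0.49}$ and $|A_{ij}|\le Cn^{-0.48}$ for all entries, then $R_K(A)\ge e^{-o(n)}$.
\end{lemma}

\begin{proof}
Take $T=A$. Then $\Delta(A)=o(n)$ and $|\sigma A-\E X'|_*=O(n^{0.04})$. The entries of $\bar X=X'-\E X'$ are uniformly sub-Gaussian with variance $1+O(n^{-0.48})$. Since $|\Pi_K\bar X|_*\le|\bar XV|$, formula \eqref{tilt} gives
\[
R_K(A)\ge e^{-o(n)}\delta^{-d_K}\E e^{-f(\bar X)},\qquad f(X)=\tfrac\beta2|XV|^2,\quad\beta=(1+n^{-1/2})\sigma^2/\delta^2 .
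\]
A Gaussian integration gives $\E e^{-f(G)}=\delta^{d_K}e^{o(n)}$. We compare $\bar X$ with $G$ by Lindeberg's method (see \cite{Cha}), after a truncation.

Let $\psi$ be smooth with three bounded derivatives and $0\le\psi(x)\le x^2/2$, with $\psi(x)=x^2/2$ on $[-1,1]$. Put
\[
\tilde f(X)=\beta n^{0.2}\sum_{i,j}\psi\big(n^{-0.1}(XV)_{ij}\big)\le f(X).
\]
As a function of one independent entry of $X$, $F=e^{-\tilde f}$ satisfies $|F^{(m)}|\le(Cn^{-0.39})^mF$ for $m\le3$. In particular $F(x)\le F(0)e^{|x|}$. By Taylor's formula at $0$, replacing an entry of $\bar X$ by that of $G$ multiplies the expectation by $1+O(n^{-1.17})$ off the diagonal, and by $1+O(n^{-0.78})$ on it. Hence $\E e^{-\tilde f(\bar X)}\ge\delta^{d_K}e^{-o(n)}$. By \eqref{norm}, this remains true when the expectation is restricted to $\|\bar X\|\le L\sqrt n$ with $L$ large.

On that event, the set $U$ of rows of $\bar XV$ containing an entry of modulus above $n^{0.1}$ has size $O(n^{0.8})$. So $|V_U|=o(1)$. Let $\bar X^U$ be $\bar X$ with the rows and columns in $U$ set to zero. Then $f(\bar X^U)\le\tilde f(\bar X)+o(n)$. There are $e^{o(n)}$ possible sets $U$, so some deterministic $U$ of this size satisfies $\E e^{-f(\bar X^U)}\ge\delta^{d_K}e^{-o(n)}$. Finally, the conditional Jensen inequality gives
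\[
\E[e^{-f(\bar X)}\mid\bar X^U]\ge\exp\big(-f(\bar X^U)-\E f(\bar X-\bar X^U)\big),
\]
and $\E f(\bar X-\bar X^U)=O(|U|+n|V_U|^2)=o(n)$.
\end{proof}

\begin{lemma}\label{up}
Let $T\in E_K$ and $|S|\le n^{0.8}$. Suppose that $|r_i|\le n^{-3/8}$ and $|T_{ij}|\le n^{-1/5}$ for $i,j\notin S$. Let $h_{ij}\ge\chi(T_{ij},\cdot)$ be convex functions, and let $g$ be a standard Gaussian vector. Then
\[
R_K(A)\le e^{|A-T|_*^2/2+\Delta(T)+o(n)}\prod_{j\notin S}\E\exp\Big(\sum_{i\in S}h_{ij}(r_i\cdot g)\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the space of matrices $y$ of the shape of $V$ with $y_S=0$ and $V^ty=0$. The map $y\mapsto\Xi=yV^t+Vy^t$ is an isometry onto a subspace $E'\subset E_K$ of codimension $o(n)$. In the expectation in \eqref{tilt}, keep only the component in $E'$. Up to normalization, the resulting upper bound is a value of the tilted density of the projection of $X^\delta$ onto $E'$. By Fourier inversion and \eqref{chi}, the factor after the dot in \eqref{tilt} is thus at most
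\[
e^{o(n)}\,\E e^{\sigma^2\Psi(y)},\qquad\Psi(y)=\sum_{i<j}\chi(T_{ij},\Xi_{ij})+\frac14\sum_i\Xi_{ii}^2\le\frac{|y|^2}2,
\]
where $y$ is standard Gaussian in $\mathcal Y$. Since $\sigma<1$, the region $|y|^2>Cn$ contributes at most $1$ if $C=C(k,\delta)$ is large.

Let $|y|^2\le Cn$ and $U=\{i:|y_i|>n^{1/4}\}$. Then $|U|\le C\sqrt n$ and $|V_U|=o(1)$. Using $\Xi_{ij}=y_i\cdot r_j+r_i\cdot y_j$, we bound the terms of $\Psi$ as follows.
\begin{itemize}
\item The diagonal contributes $o(n)$, and pairs inside $S$ contribute nothing.
\item Pairs outside $S\cup U$ have $|\Xi_{ij}|\le2n^{-1/8}$ and contribute $o(n)$.
\item Pairs meeting $U$ contribute at most $\frac12(|y_U|+|V_U||y|)^2=\frac12|y_U|^2+o(n)$.
\end{itemize}
Consequently
\[
\sigma^2\Psi(y)\le\frac{\sigma^2}2|y_U|^2+\sum_{j\notin S\cup U}\sum_{i\in S}h_{ij}(r_i\cdot y_j)+o(n).
\]
For fixed $U$, the exponential of the right side is convex in $y$. By Jensen's inequality, its expectation can only grow when we drop the constraint $V^ty=0$. The rows $y_j$ are then independent, and those in $U$ give a factor at most $\delta^{-k|U|}=e^{o(n)}$. It remains to sum over the $e^{o(n)}$ sets $U$ and to note that $h_{ij}\ge0$.
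\end{proof}

\begin{lemma}\label{crude}
Let $\|A\|\le L\sqrt n$ and $\tau\le1/2$. Suppose that $|V_S|+n^{-1/2}|(AV)_S|\le\tau$ whenever $|S|\le n^{0.8}$. Then $R_K(A)\le e^{C\tau^2n+o(n)}$, where $C$ depends only on $Z$, $k$ and $L$.
\end{lemma}

\begin{proof}
We have $A=(AV)V^t+V(AV)^t-V(V^tAV)V^t$. Let $S$ be the set of $i$ with $|r_i|+n^{-1/2}|(AV)_i|>n^{-3/8}$. Then $|S|=O(n^{3/4})$, the entries $A_{ij}$ with $i,j\notin S$ are $O(n^{-1/4})$, and the rows of $A$ in $S$ have total squared norm at most $C\tau^2n$. By \eqref{Delta}, $\Delta(A)\le C\tau^2n+o(n)$. Apply Lemma \ref{up} with $T=A$ and $h_{ij}(x)=x^2/2$. Each factor of the product is $\det(1-V_S^tV_S)^{-1/2}\le e^{\tau^2}$.
\end{proof}

\section{Proof of Theorem \ref{th1}}

\subsection*{Necessity of (T)}

The center of a diagram is a continuous function on $\mathcal D$, and the center of $w_N$ is distributed as $Z/\sqrt N$. So an LDP for $w_N$ with a good rate function contracts to one for $Z/\sqrt N$. Let $\psi(x)$ be the infimum of the latter rate function on $[x,\infty)$. This function is nondecreasing and tends to $\infty$. Choose $x>0$ with $\psi(x+)=\psi(x)>0$. Then $N^{-1}\log\P(Z>x\sqrt N)\to-\psi(x)$. By monotonicity of the tail, $\theta_+$ exists and equals $\psi(x)/x^2$. The left tail is treated in the same way.

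\medskip
From now on assume \eqref{T} and write $H=H_N$. By exponential tightness \cite[Lemma 1.2.18]{DZ}, it suffices to prove the two local bounds below. Given a partition of the indices into $S\ni N$ and $D$, with $n=|D|=N-o(N)$, we write $H^\delta$ for $H$ with $H_{DD}$ replaced by $X_{DD}^\delta/\sqrt n$. If $\|H\|\le L$ and $\|G\|\le L\sqrt n$, then $\|H^\delta-H\|\le2L\delta+o(1)$. For $j\in D$, let $\xi_j\in\R^S$ be the $j$th row of $X_N$ restricted to $S$.

\subsection*{The lower bound}

\begin{proposition}
For every configuration and every $r>0$,
\[
\liminf N^{-1}\log\P(\|w_N-w_J\|<r)\ge-\cost .
\]
\end{proposition}

\begin{proof}
Assume that the cost is finite. Moving $A_0$ slightly towards $0$ and $B_0^2$ slightly towards $1$ does not increase it, by convexity. So we may assume that $B_0>0$ and that $A_0(i,j)/t$ lies in the range of $\Lambda'$ for $i,j>l$.

Let $S$ be the union of $l$ singletons, the first being $\{N\}$, and of $d-l$ groups of size $\lfloor t\sqrt N\rfloor$. Let $F:\R^d\to\R^S$ be the isometry whose columns are their normalized indicators. Put $Y=H_{DS}F$ and $\zeta_j=F^t\xi_j$. Fix $k$ and small $\eps,\delta>0$. We impose four conditions.

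\emph{(i) $\|H_{SS}-FA_0F^t\|\le\eps$.} Tilt the entries indexed by groups $i,j>l$ so that their mean is $A_0(i,j)/t$. Under the tilted law, with probability tending to one, their centered part has norm $O(N^{1/4})$ and the log-likelihood ratio is $N$ times the second term of \eqref{cost}, up to $o(N)$.

In the rows of the singletons, each nonzero entry $x$ of $\sqrt NFA_0F^t$ has $|x|\to\infty$. By \eqref{T}, for any fixed $\eps'>0$ we eventually have $\P(|Z/x-1|\le\eps')\ge e^{-\iota(x)}$. The numbers $\iota(x)$ add up to $N$ times the first term of \eqref{cost}. The other entries of $X_{SS}$ in these rows have total norm $O(N^{1/4})$ with probability at least $1/2$. So the exponential cost of (i) is at most the sum of the first two terms.

\emph{(ii) $\|Y^tY-B_0^2\|\le\eps^2$, and $|\zeta_j|\le b$, $|\xi_j|^2\le N^{0.6}$ for all $j\in D$.} By Cram\'er's theorem there are $m$ and $b$ with the following property. With probability greater than $\exp(-m\Gamma_{l,d}(B_0^2)-m\eps)$, a sample of size $m$ from $\pi_{l,d}$ lies in the open ball of radius $b$, and its second moment matrix is at distance less than $\eps^2/2$ from $B_0^2$. The law of $\zeta_j$ converges to $\pi_{l,d}$, and $\P(|\xi_j|^2\le N^{0.6})\to1$. So for large $N$ the same bound holds for $m$ of our rows, with the condition on $\xi_j$ included. Splitting $D$ into sets of $m$ rows shows that (ii) has probability at least $\exp(-N\Gamma_{l,d}(B_0^2)-N\eps-o(N))$.

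\emph{(iii) The first $k$ pairs of Lanczos coefficients of $X_{DD}^\delta$, started at $V_1=Y(Y^tY)^{-1/2}$, are within $\eps$ of those of $J$.} Under (ii) the entries of $V_1$ are $O(n^{-1/2})$. For the GOE, the entries of $V_2,\dots,V_{k+1}$ are at most $n^{-0.49}$ in modulus with probability tending to one, independently of the coefficients. On this event and (iii), Lemma \ref{low} applies. By Lemmas \ref{query} and \ref{goe}, the conditional probability of (iii) is at least $\exp(-N\sum_{m\ge1}\Phi(A_m,B_m)-o(N))$.

\emph{(iv) $|(1-FF^t)H_{SD}V_m|\le\eps$ for $m\le k$.} Condition on everything except the order of the coordinates of each $\xi_j$ within each group. This fixes the frames $V_m$ and the events (i)--(iii). The vectors $(1-FF^t)\xi_j$ are then independent and centered, with squared norm at most $N^{0.6}$. So the square of the left side has conditional mean at most $dN^{-0.4}$, and (iv) has conditional probability tending to one.

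Together the four conditions have probability at least $e^{-N(\cost+\eps)-o(N)}$. For $L$ large, depending only on the configuration, we may also require $\|H\|\le L$ and $\|G\|\le L\sqrt n$. Then $H^\delta$ acts on $F,V_1,\dots,V_k$ as $J$ does, up to $O(\eps)$. So the first $k$ moments of $\mu_{w_N}$ and $\mu_{w_J}$ differ by $O(\eps+\delta)$. Choose $k$ large, then $\eps$ and $\delta$ small, and use Lemma \ref{kerov}.
\end{proof}

\subsection*{The upper bound}

\begin{proposition}
For $w\in\mathcal D$ let $c_*=-\lim_{r\downarrow0}\limsup N^{-1}\log\P(\|w_N-w\|<r)$. Then $I_Z(w)\le c_*$.
\end{proposition}

\begin{proof}
Assume $c_*<\infty$. Call a sequence of events \emph{substantial} if the upper limit of $N^{-1}\log\P$ is at least $-c_*$. Choose $L\ge1$ so that $\mu_w$ is supported in $[-L,L]$ and the bounds \eqref{norm} for $X_N$ and $G$ are below $e^{-(c_*+2)N}$. Fix $k$ and a small $\tau>0$, and put
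\[
\tau_m=\tau^{3^{k-m}}\quad(-1\le m\le k),\qquad\eps=\delta=\tau_{-1}.
\]
Constants $C$ depend only on $Z$, $k$ and $L$. By Lemma \ref{kerov}, the event
\[
\mathcal E=\Big\{\|H\|\le L,\ \ \Big|e^tH^me-\int x^md\mu_w\Big|\le\tau\text{ for }m\le k\Big\}
\]
is substantial. We shall construct a configuration with $\|J\|\le6L$ and cost at most $c_*+C\tau$, whose first $k$ moments are within $C\tau$ of those of $\mu_w$. Letting $\tau\to0$ and then $k\to\infty$ proves the proposition.

\emph{Step 1: the exceptional rows.} There are $p$ and $\gamma>0$ such that, on $\mathcal E$ and outside an event of probability $e^{-(c_*+1)N}$,
\begin{equation}\label{rank}
\text{each $H_{SS}$ with $|S|\le\gamma N$ has fewer than $p$ eigenvalues of modulus above $\eps/2$.}
\end{equation}
Indeed, otherwise $\sum_{i\le p}\pm u_i^tHu_i>p\eps/4$ for some signs and some orthonormal frame in $\R^S$ taken from a net of size $(C/\eps)^{p|S|}$. For fixed signs and frame this has probability at most $e^{-cp\eps^2N}$. Take $\gamma$ small, then $p$ large, and use a union bound.

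We now use an energy increment argument, as in the regularity lemma of \cite{FK}; a related separation of scales appears in \cite{CDG}. A \emph{chain} of length $T$ is a sequence $\{N\}=S_0\subset\dots\subset S_T$ such that each $U=S_{i+1}\setminus S_i$ satisfies $\|H_{US_i}\|>\eps$, or $|(H^me)_U|>\eps$ for some $m\le k$. Let $\mathcal E(T,\gamma)$ be the event that $\mathcal E$ holds and there is such a chain with $|S_T|\le\gamma N$.

Under \eqref{rank}, $H_{S_TS_T}$ is within $\eps/2$ in operator norm of a matrix of squared Hilbert--Schmidt norm at most $pL^2$. The sets $U$ are disjoint, so $T\le(4pL^2+(k+1)L^{2k})/\eps^2$. Hence there is a largest $T\ge0$ such that $\mathcal E(T,\gamma)$ is substantial for every $\gamma>0$.

Choose $\gamma'>0$ such that $\mathcal E(T+1,2\gamma')$ is not substantial. By a diagonal argument, choose $\gamma_N\to0$ such that $\mathcal E(T,\gamma_N)$ is substantial. The difference of these two events is substantial, and on it $S=S_T$ satisfies
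\begin{equation}\label{flat}
\|H_{US}\|\le\eps,\quad|(H^me)_U|\le\eps\qquad(m\le k,\ U\cap S=\emptyset,\ |U|\le\gamma'N).
\end{equation}
Since $|S|=o(N)$, there are only $e^{o(N)}$ choices of $S$, and of points in nets for bounded vectors and bounded matrices of rank at most $p$ on $\R^S$. So, along a subsequence, there are \emph{deterministic} $S$, vectors $y_m$, and a symmetric matrix $M^\circ$ of rank at most $p$ and norm at most $L$, such that
\[
\mathcal E'=\mathcal E\cap\big\{\eqref{flat},\ \ \|H_{SS}-M^\circ\|\le\eps,\ \ |(H^me)_S-y_m|\le\eps\text{ for }m\le k\big\}
\]
has probability at least $e^{-c_*N-o(N)}$. We pass freely to further subsequences.

\emph{Step 2: single rows and groups.} Form the matrix whose columns are the $y_m$ and an orthonormal basis of the range of $M^\circ$. Put its row $N$ first and order the other rows by decreasing norm. We may assume that each row converges. Given $\eps'>0$, there are then a fixed $l$ and a slowly growing $l_N$ such that the rows $l+1,\dots,l_N$ have total norm below $\eps'$, while the later rows are uniformly $o(1)$. (If $|S|$ stays bounded, take $l=|S|$.)

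Let $W$ consist of the first $l$ coordinate vectors, followed by those left singular vectors of the submatrix of later rows whose singular values exceed $\eps'$. The entries of these singular vectors are uniformly $o(1)$. Let $\mathcal W\subset\R^S$ be the range of $W$. We may assume that $d'=\dim\mathcal W$ is constant and that $W^tM^\circ W\to\bar A$. For $\eps'$ small and $N$ large,
\begin{equation}\label{W}
\dist(y_m,\mathcal W)\le\eps,\qquad\|M^\circ-W\bar AW^t\|\le\eps .
\end{equation}
By the central limit theorem, the law of $\zeta_j=W^t\xi_j$ converges to $\pi_{l,d'}$.

\emph{Step 3: replacing $X_{DD}$ by the GOE.} Condition on the rows in $S$ and apply the following query procedure to $X^\delta_{DD}$. Start with $x^0=e$ and $K=0$. At step $m<k$, if $\dist(x^m_D,K)>\tau_m$, query the normalized component of $x_D^m$ orthogonal to $K$ and add it to $K$. In either case put
\[
x^{m+1}=H^\delta(x^m_S+P_Kx^m_D),
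\]
where $P_K$ is the projection onto $K$. This vector is determined by the transcript.

Suppose that $\mathcal E'$ holds and $\|G\|\le L\sqrt n$. By induction, $|x^m-H^me|\le C\tau_{m-1}$. If step $m$ makes a query $v$, then also $|x^{m+1}-H^{m+1}e|\le C\tau_{m-1}$. By \eqref{flat}, both $x^m_D$ and $H^\delta_{DD}x_D^m=x_D^{m+1}-H_{DS}x_S^m$ then have norm at most $C\tau_{m-1}$ on any $U\subset D$ with $|U|\le n^{0.8}$. To obtain $v$ from $x^m_D$, we subtract a bounded combination of earlier queries and divide by a number exceeding $\tau_m$. Since $\tau_{m-1}=\tau_m^3$, induction gives
\[
|v_U|+|(H^\delta_{DD}v)_U|\le C\tau_m^2 .
\]
Lemma \ref{crude} now shows that $R_K(A)\le e^{C\tau N+o(N)}$. The transcript also satisfies
\begin{equation}\label{trans}
\dist(x^m_S,\mathcal W)\le C\tau,\qquad\Big|e^tx^m-\int x^md\mu_w\Big|\le C\tau\qquad(m\le k).
\end{equation}

Let $H'$ be $H$ with $H_{DD}$ replaced by $G/\sqrt n$, and run the procedure for $H'$. By Lemma \ref{query} and the choice of $L$, with probability at least $e^{-(c_*+C\tau)N-o(N)}$ we have \eqref{trans}, the first bound in \eqref{flat}, and
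\[
\|H_{SS}-M^\circ\|\le\eps,\qquad\|H_{DS}\|\le L,\qquad\|G\|\le L\sqrt n.
\]
On this event $|x^m-(H')^me|\le C\tau$. So the compression of $H'$ to $\mathcal W\oplus\R^D$ has its first $k$ moments at $e$ within $C\tau$ of those of $\mu_w$.

\emph{Step 4: three independent costs.} Write $Y=H_{DS}W=V_1(Y^tY)^{1/2}$ with $V_1$ a frame, and run the Lanczos algorithm for $G$ from $V_1$. The compression takes block Jacobi form, with blocks $W^tH_{SS}W$, $(Y^tY)^{1/2}$, $A_1,B_1,\dots$. Let $\nu_N$ be the empirical measure of the $\zeta_j$, $j\in D$. By Lemma \ref{goe}, $H_{SS}$, $\nu_N$ and $(A_m,B_m)_{m=1}^k$ are independent.

Let $0\le\varphi\le1$ be continuous, compactly supported, and equal to $1$ for $|\zeta|^2\le d'L^2/\gamma'$. On the event of Step 3, at most $\gamma'N$ of the $\zeta_j$ lie outside this ball. By \eqref{flat}, $(\nu_N,(A_m,B_m)_{m=1}^k)$ therefore lies in the set $\mathcal K$ defined by the following conditions:
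\[
\int\zeta\zeta^t(1-\varphi)\,d\nu\le2\eps^2,\qquad\int\zeta\zeta^t\varphi\,d\nu\le2L^2,\qquad\|A_m\|,\|B_m\|\le L,
\]
and the blocks $\bar A,(\int\zeta\zeta^t\varphi\,d\nu)^{1/2},A_1,B_1,\dots$ give the first $k$ moments of $\mu_w$ up to $C\tau$. This set is compact, with the weak topology for $\nu$, and does not depend on $N$.

Since the law of $\zeta_j$ converges weakly, $\nu_N$ satisfies Sanov's upper bound on compact sets, with the relative entropy $\Ent(\cdot\,|\,\pi_{l,d'})$ as rate function \cite[Theorem 4.5.3, Lemma 6.2.13]{DZ}. Chernoff's bound for compact convex sets gives
\[
\P(\|H_{SS}-M^\circ\|\le\eps)\le\exp\Big(-\sum_{i\le j}\Lambda^*(\sqrt NM_{ij})\Big)
\]
for some symmetric $M$ with $\|M-M^\circ\|\le\eps$. Hence some point of $\mathcal K$ satisfies
\begin{equation}\label{sum}
\frac1N\sum_{i\le j}\Lambda^*(\sqrt NM_{ij})+\Ent(\nu\,|\,\pi_{l,d'})+\sum_{m=1}^k\Phi(A_m,B_m)\le c_*+C\tau+o(1).
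\end{equation}

\emph{Step 5: the configuration.} For $\theta'<\theta_+$ and $\lambda\ge0$ we have $\lambda Z\le\lambda^2/(4\theta')+\theta'Z_+^2$. This and the analogous bound on the left give $\liminf_{x\to\pm\infty}\Lambda^*(x)/x^2\ge\theta_\pm$.

Choose $\kappa_N\to\infty$ with $\kappa_N^2|S|=o(N)$. In the first $l$ rows and columns of $M$, erase the entries with $\sqrt N|M_{ij}|\le\kappa_N$ and those with $\iota(M_{ij})=\infty$. Call the result $A_0$. The erased entries of the first kind have total norm $o(1)$. So do the other erased entries, by \eqref{sum}. The entries that survive in these rows satisfy $\iota(M_{ij})\le(1+o(1))\Lambda^*(\sqrt NM_{ij})/N$.

Now fix one large $N$ in the subsequence, and take $d=|S|$ and $t=N^{-1/2}$. The first two terms of \eqref{cost} add up to at most the first term of \eqref{sum} plus $\tau$. Transport $A_m$ and $B_m$ to $\mathcal W$, and extend them to $\R^S$ by $0$ and by $1$ respectively. This leaves $\Phi$ unchanged. For $m>k$ put $A_m=0$ and $B_m=1$.

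Let $B_0^2$ be the second moment matrix of $W\zeta+g$, where $\zeta$ has law $\nu$ and $g$ is an independent standard Gaussian vector in $\mathcal W^\perp$. The law of this vector has relative entropy $\Ent(\nu\,|\,\pi_{l,d'})$ with respect to $\pi_{l,d}$. By the variational formula for entropy, this number is at least $\Gamma_{l,d}(B_0^2)$. So the cost is at most $c_*+C\tau$.

All blocks have norm at most $2L$. By \eqref{W}, $\|A_0-W\bar AW^t\|\le3\eps$. The definition of $\mathcal K$ then shows that the first $k$ moments are as required.
\end{proof}

\section{Proof of Theorem \ref{th2}\,a)}

Take $l=d=1$ and truncate the Jacobi matrix of $\mu_w$. This gives $I_Z\le I$. For the converse we show that the Lanczos vectors stay spread out, except with probability $e^{-cN}$, where $c$ \emph{does not depend on the number of steps}.

For $x\in\R^n$ and $\eta\in(0,1)$ put
\[
\|x\|_\eta=\max_S\frac{|x_S|}{\eta+(|S|/n)^{1/4}},\qquad\loc(x)=\max_{|S|\le n^{0.8}}|x_S|^2 .
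\]
The first expression is a norm, and
\begin{equation}\label{eta}
|x|/2\le\|x\|_\eta\le\min\big(|x|/\eta,\ n^{1/4}\|x\|_{\ell^4}\big).
\end{equation}
Let $\mathbf j_k=(a_m,b_m)_{m=1}^k$ be the coefficients of the scalar Lanczos algorithm started at a unit vector $v_1=u$. We write $\P$ when it is applied to $X^\delta$, and $\P_G$ when it is applied to $G$.

\begin{lemma}\label{boot}
For all $M\ge1$ and $\eps>0$ there are $\eta,c>0$ with the following property. For all fixed $k$ and $\delta$, uniformly in Borel sets $\mathcal B$ and unit vectors $u$ with $\|u\|_\eta\le M$,
\[
\P(\mathbf j_k\in\mathcal B)\le e^{\eps n\loc(u)+o(n)}\big(\P_G(\mathbf j_k\in\mathcal B)+e^{-cn}\big).
\]
\end{lemma}

\begin{proof}
Here constants $C$ depend only on $Z$ and $M$, and $n$ is large. Choose $L\ge1$ with $\P(\|X^\delta\|>L\sqrt n)\le e^{-n}$ for all $\delta$. Let $K_m$ be the span of $v_1,\dots,v_m$. Call it \emph{flat} if $\|x\|_\eta\le(M+6)|x|$ for all $x\in K_m$. The space $K_1$ is flat.

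\emph{Step 1: the likelihood ratio.} Suppose that $K=K_m$ is flat, where $m\le k$. After $m$ queries,
\[
A=\sqrt n\,(VJ_mV^t+v_mz^t+zv_m^t),\qquad z=b_mv_{m+1},
\]
with $J_m$ tridiagonal. Assume $\|J_m\|\le L$ and $b_m\le L$. Let $z^\circ$ be the point nearest to $z$ in the convex set $\{x\perp K:\|x\|_\eta\le L(M+6)\}$, and put $\ell=|z-z^\circ|$. Define $A^\circ$ as $A$ with $z^\circ$ in place of $z$, so that $|A-A^\circ|_*^2=n\ell^2$. We apply Lemma \ref{up} with
\[
T=A^\circ+\kappa(A-A^\circ),\qquad S=\{i:p_i>n^{-3/8}\},\qquad p_i=|r_i|+|z_i^\circ|+|z_i-z^\circ_i|,
\]
where $\kappa\in(0,1)$ is chosen below. Its hypotheses hold because $\sum p_i^2$ is bounded in $n$ and $|T_{ij}|\le C\sqrt np_ip_j$. Flatness and the definition of $z^\circ$ give
\[
|r_i|,\ |z_i^\circ|,\ \|V_S\|\le C\eta .
\]

The $i$th row of $A^\circ$ is the sum of a vector in $K$ and a multiple of $z^\circ$, and $\|A^\circ_i\|_\eta\le C\sqrt n(|r_i|+|z_i^\circ|)$. In particular, at most $C\eta n$ of its entries exceed $\sqrt\eta$ in modulus. By the definition of $\|\cdot\|_\eta$, their squares add up to at most $C\sqrt\eta\,np_i^2$. On the other entries $\omega(x)\le\sqrt\eta\,x^2$. We use this for $i\in S$; pairs outside $S$ contribute $o(n)$. Since $\omega(x+y)\le8\omega(x)+8y^2$, \eqref{Delta} gives
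\begin{equation}\label{D2}
\Delta(T)\le C\sqrt\eta\,n\sum_{i\in S}p_i^2+C\kappa^2n\ell^2+o(n).
\end{equation}

As convex majorants of $\chi(T_{ij},\cdot)$ take
\[
h_{ij}(x)=C\big[(\min(|T_{ij}|,1)+\sqrt\eta)\,x^2+(|x|-\sqrt\eta)_+^2\big].
\]
They satisfy $h_{ij}'^2\le Ch_{ij}$. So $\Psi_j(g)=\sum_{i\in S}h_{ij}(r_i\cdot g)$ satisfies $\Psi_j\le C\eta^2|g|^2$ and $|\nabla\Psi_j|^2\le C\eta^2\Psi_j$. The Maurey--Pisier inequality \cite{Pis} states that $\E e^{\Psi-\E\Psi}\le\E e^{\pi^2|\nabla\Psi|^2/8}$. For small $\eta$ its right side is at most $(\E e^{\Psi_j})^{1/2}<\infty$, whence $\E e^{\Psi_j}\le e^{2\E\Psi_j}$. Using $(|x|-\sqrt\eta)_+^2\le x^4/\eta$ and $\sum_j|T_{ij}|\le Cnp_i$, we get
\begin{equation}\label{D3}
\sum_{j\notin S}\log\E e^{\Psi_j}\le C\sum_{i\in S}\sum_j|r_i|^2(|T_{ij}|+\sqrt\eta)\le C\sqrt\eta\,n\sum_{i\in S}p_i^2 .
\end{equation}

Put $\Sigma_m=\sum_{j=2}^{m+1}\loc(v_j)$. Then $\sum_{i\in S}p_i^2\le C(\loc(u)+\Sigma_m+\ell^2)$. Also $|A-T|_*^2=(1-\kappa)^2n\ell^2$. Choose first $\kappa$ and then $\eta$ small, independently of $k$ and $\delta$. Lemma \ref{up}, \eqref{D2} and \eqref{D3} give
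\begin{equation}\label{R}
\log R_K(A)\le\frac{1-\kappa}2\,n\ell^2+\frac\kappa{16}\,n\Sigma_m+\eps n\loc(u)+o(n).
\end{equation}

\emph{Step 2: three estimates for the GOE.} Given $K_m$, the vector $\sqrt nz$ is standard Gaussian in $K_m^\perp$. By \eqref{eta} and the triangle inequality, $\|z\|_\eta\le2$ with conditional probability at least $1/2$. Gaussian isoperimetry then gives
\[
\P_G(\ell>x)\le e^{-nx^2/2}.
\]

Given the earlier vectors, $v_j=g/|g|$, where $g$ is standard Gaussian in a subspace of dimension at least $3n/4$. By Jensen's inequality in $|g|^2$, we have $\E e^{n|(v_j)_S|^2/4}\le\E e^{|g_S|^2/3}\le3^{|S|/2}$. Summing over $S$ yields
\[
\E_Ge^{n\Sigma_m/4}\le e^{o(n)}.
\]

Finally, on the unit sphere of $u^\perp$ the function $\|\cdot\|_\eta$ is $\eta^{-1}$-Lipschitz and has median at most $2$, again by \eqref{eta}. So it exceeds $3$ with probability at most $e^{-\eta^2n/4}$. Apply this to a $\frac12$-net of unit combinations of $v_2,\dots,v_{m+1}$. If the bound $3$ holds on the net, then $6$ holds for all unit combinations. Hence
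\[
\P_G(K_{m+1}\text{ is not flat})\le5^ke^{-\eta^2n/4}.
\]

\emph{Step 3.} Combine Lemma \ref{query}, \eqref{R} and H\"older's inequality with exponents $(1-\kappa/2)^{-1}$, $4/\kappa$, $4/\kappa$. This gives
\[
\P\big(\|X^\delta\|\le L\sqrt n,\ K_m\text{ flat},\ K_{m+1}\text{ not flat}\big)\le e^{\eps n\loc(u)-\kappa\eta^2n/16+o(n)} .
\]
Sum this over $m\le k$. If $K_{k+1}$ is flat and $\|X^\delta\|\le L\sqrt n$, then \eqref{R} holds with $m=k$ and $\ell=0$. Under $\P_G$, the variable $\Sigma_k$ is independent of $\mathbf j_k$. The lemma follows with $c=\min(1,\kappa\eta^2/16)$.
\end{proof}

Let $n=N-1$, let $\xi\in\R^n$ be the last column of $X_N$ without its diagonal entry, and put $u=\xi/|\xi|$. For $w_N$ we have $a_0=H_N(N,N)$ and $b_0^2=|\xi|^2/N$. The later Jacobi coefficients come from the Lanczos algorithm for the corner, started at $u$.

Fix $\lambda_0>0$ with $\E e^{3\lambda_0Z^2}<\infty$. Take $\eta$ and $c$ from Lemma \ref{boot} with $\eps=\lambda_0$ and $M=2+2(2\E Z^4)^{1/4}$. Split the coordinates of $\xi$ at a level $b$ with $\E Z^21_{|Z|>b}<\eta^2$. By Cram\'er's theorem, outside an event of probability $e^{-c'N}$, the large coordinates have norm at most $\eta\sqrt n$ and the fourth powers of the small ones add up to at most $2n\E Z^4$. Then \eqref{eta} gives $\|u\|_\eta\le M$, provided $|\xi|^2\ge N/2$.

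Choose $c_0\in(0,\min(c,c',1))$ so small that $\Gamma(s)<c_0$ implies that $s>3/4$ and that the supremum defining $\Gamma(s)$ is attained at some $|\lambda|\le\lambda_0$. (If $Z^2$ is constant, then $s=1$ and $\lambda=0$.)

Now let $I_Z(w)<c_0$ and $s=b_0^2(w)$. Theorem \ref{th1}, Lemma \ref{kerov} and Cram\'er's bound for $|\xi|^2$ give $\Gamma(s)\le I_Z(w)<c_0$. For $r'<1/4$, Chebyshev's inequality with the optimal $\lambda$ gives
\begin{align*}
\E\big[e^{\lambda_0n\loc(u)};\ \big||\xi|^2/N-s\big|<r'\big]&\le e^{-N\lambda s+N\lambda_0r'}\sum_{|S|\le n^{0.8}}\E e^{\lambda|\xi|^2+2\lambda_0|\xi_S|^2}\\
&=e^{-N\Gamma(s)+N\lambda_0r'+o(N)} .
\end{align*}

Fix $k$ with $b_0,\dots,b_{k-1}>0$. The coefficients $a_0,b_0,\dots,a_k,b_k$ are functions of finitely many moments, continuous at $\mu_w$. Define $H^\delta$ as in Section 4 with $S=\{N\}$. If $r$ and $\delta$ are small, then outside an event of probability $e^{-N}$, the inequality $\|w_N-w\|<r$ forces $a_0$, $b_0^2$ and $\mathbf j_k$ of $H^\delta$ to be within $r'$ of those of $w$. The diagonal entry, the vector $\xi$ and the corner are independent. Apply \eqref{T}, the last display, and Lemmas \ref{boot} and \ref{goe}, and let $r'\to0$. We obtain
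\[
I_Z(w)\ge\min\Big(\iota(a_0)+\Gamma(s)+\sum_{m=1}^k\Phi(a_m,b_m),\ c,\ c',\ 1\Big).
\]
Since $I_Z(w)<c_0$, the minimum equals its first entry. Taking the supremum over $k$ gives $I_Z(w)\ge I(w)$. Finally, $I(w)=0$ means $a_m\equiv0$ and $b_m\equiv1$, that is, $w=\Omega$. \qed

\section{Connection with the Killip--Simon sum rule}

Let $\rho(x)=\frac1{2\pi}\sqrt{4-x^2}$ be the density of $\mu_\Omega$ on $[-2,2]$. Consider $w$ with $a=a_0$ and $s=b_0^2>0$, and put $f=w-\Omega$. Expanding \eqref{MK} at infinity gives
\begin{equation}\label{as}
a=-\frac12\int f',\qquad s=1-\frac12\int xf'(x)\,dx-\frac{a^2}2 .
\end{equation}
Moreover, $f(x)=\frac12\int\sgn(x-y)f'(y)\,dy$. With $I_0(w)=\sum_{m\ge0}\Phi(a_m,b_m)$ we have
\begin{equation}\label{II0}
I(w)=I_0(w)+\iota(a)+\Gamma(s)-\Phi(a,\sqrt s).
\end{equation}

The Killip--Simon sum rule \cite{KS}, in the form of \cite[Theorem 2.1]{GNR}, says the following. We have $I_0(w)=\infty$ unless the support of $\mu_w$ outside $[-2,2]$ consists of isolated points $x_j$. In that case
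\[
2I_0(w)=\int_{-2}^2\rho\log\frac\rho{\mu_w'}\,dx+\sum_j\mathcal F(x_j),\qquad\mathcal F(x)=\int_2^{|x|}\sqrt{y^2-4}\,dy,
\]
where $\mu_w'$ is the density of the absolutely continuous part. By \eqref{MK}, the condition on the support means that $w$ is locally piecewise linear with slopes $\pm1$ on $|x|>2$. The $x_j$ are its local minima there.

Put $\phi(y)=-\log\cos(\pi y/2)$ and $\beta(y,y_0)=\phi(y)-\phi(y_0)-\phi'(y_0)(y-y_0)$. An integrand of this type also occurs in the variational description of the minor process in \cite{ST}.

\begin{proposition}\label{local}
Under the above condition on the support,
\[
I_0(w)=\frac12\int_{-2}^2\beta(w',\Omega')\rho\,dx+\frac18\int_{|x|>2}\big(|x|-\sqrt{x^2-4}\big)|f'|\,dx+\frac12\sum_j\mathcal F(x_j).
\]
\end{proposition}

\begin{proof}
Take boundary values in \eqref{MK} and use $|\mathcal C_\Omega|=1$ on $[-2,2]$. Almost everywhere on this interval,
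\[
\pi\mu_w'=|\mathcal C_w|\cos\frac{\pi w'}2,\qquad\log|\mathcal C_w(x)|=-\frac12\,\mathrm{p.v.}\!\int\frac{f'(y)}{x-y}\,dy .
\]
By antisymmetry of the Hilbert transform,
\[
\int\rho\log\frac\rho{\mu'_w}=\int\rho\,\big(\phi(w')-\phi(\Omega')\big)-\frac12\int f'\mathcal H,\qquad\mathcal H(x)=\mathrm{p.v.}\!\int\frac{\rho(y)}{x-y}\,dy .
\]
On $(-2,2)$ we have $\mathcal H=x/2=2\rho\,\phi'(\Omega')$. Outside, $\mathcal H=\frac12\sgn(x)(|x|-\sqrt{x^2-4})$ and $xf'\le0$. Substitute these into the sum rule.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}\,b)]
Let $\Lambda(\lambda)>\lambda^2/2$ and $y=\Lambda'(\lambda)\ne0$. Then $\Lambda^*(y)=\lambda y-\Lambda(\lambda)<y^2/2$. Take $l=1$, $d=2$, $A_m=0$ and $B_m=1$ for $m\ge1$, and
\[
A_0=\begin{pmatrix}0&0\\0&ty\end{pmatrix},\qquad B_0^2=\begin{pmatrix}1&1\\1&2\end{pmatrix}.
\]
Here $B_0^2$ is the covariance of $(Z,Z+g)$, whose law has entropy $1/2$ relative to $\pi_{1,2}$. So the cost is at most $t^2\Lambda^*(y)/2+1/2$. The Schur complement formula gives
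\[
\frac1{\mathcal C_{w_J}}=z-\mathcal C_\Omega-\frac{\mathcal C_\Omega^2}{z-ty-2\mathcal C_\Omega}.
\]
For large $t$ this function has a real pole at $ty+O(1/t)$ and a zero within distance $1$ of $ty$. The zero is an atom of $\mu_{w_J}$. Since $a=0$ and $s=1$, we get $I(w_J)\ge\frac12\mathcal F(t|y|-1)=t^2y^2/4-O(t)$. This exceeds the cost for large $t$.
\end{proof}

\begin{proof}[Proof of the Corollary]
We begin with the asymptotics. For $g\in L^2(\rho)$ write $g=g_0+g_1x+g_\perp$, where $g_\perp$ is orthogonal to $1$ and $x$. Put
\[
\mathcal Q(g)=\iota(-g_0)+\frac{g_1^2}{2(\E Z^4-1)}+\frac14\int g_\perp^2\rho,
\]
with $0/0=0$. The coefficients of $y\mapsto\sgn(x-y)$ along $1$ and $y$ are $(x\sqrt{4-x^2}+4\arcsin\frac x2)/(2\pi)$ and $-(4-x^2)^{3/2}/(3\pi)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Q}
\min\Big\{\mathcal Q(g):\ \max_x\Big|\int\sgn(x-y)g(y)\rho(y)\,dy\Big|\ge1\Big\}=\frac1{2v},
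\end{equation}
and the minimum is attained at a bounded $g$.

For this $g$, define $w$ by $f'=2\eps\rho g$. Since $1-|\Omega'|\ge2\rho$, this is a diagram for small $\eps$. Between $\Omega'$ and $w'$ we have $\phi''=(1+O(\eps))\phi''(\Omega')$ uniformly, and $\phi''(\Omega')=1/(4\rho^2)$. So \eqref{as}, \eqref{II0} and Proposition \ref{local} give $I(w)\sim\eps^2\mathcal Q(g)$. This proves the upper bound on $\mathcal I(\eps)$.

Conversely, let $\eps\to0$, with $\|f\|\ge\eps$ and $I(w)=O(\eps^2)$. Then $a$ and $s-1$ are $O(\eps)$, and $I_0(w)=O(\eps^2)$. Hence $|x_j|\le2+O(\eps^{4/3})$, and so $\int_{|x|>2}|f'|=o(\eps)$. Since $\phi''\ge\pi^2/4$, the functions $f'/\eps$ are bounded in $L^2(\rho)$. Along a subsequence they converge weakly, and we write the limit as $2\rho g$. As $1/\rho$ is integrable, $a/\eps\to-g_0$ and $(s-1)/\eps\to-g_1$, and $f/\eps$ converges uniformly. So $g$ satisfies the constraint in \eqref{Q}.

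Let $h$ be bounded with compact support in $(-2,2)$. Bound the convex function $\beta(\cdot,\Omega')$ from below by its tangent at $\Omega'+2\eps\rho h$. This gives $\liminf\eps^{-2}I_0\ge\frac14\int(2gh-h^2)\rho$. Taking the supremum over $h$, we find that $g\in L^2(\rho)$ and $\liminf\eps^{-2}I(w)\ge\mathcal Q(g)\ge1/(2v)$.

In particular, $\mathcal I(\eps)<c_0$ for small $\eps$. By Theorems \ref{th1} and \ref{th2}, it remains to show that the infimum of $I$ over $\|f\|>\eps$ also equals $\mathcal I(\eps)$. Let $I(w)<\infty$ and $\|f\|=\eps<4/\pi$. Then $s>0$, and $|w'|<1$ almost everywhere on $(-2,2)$. We may add to $w'$ any small multiple of a bounded function supported on $\{|x|<2,\ |w'|\le1-c\}$, where $c>0$ is small. By Proposition \ref{local}, this changes $I_0$ continuously. There are three cases.
\begin{itemize}
\item Suppose $|f(x)|=\eps$ for some $|x|<2$. The functions $1$, $y$ and $\sgn(x-y)$ are linearly independent on the above set. So we can increase $|f(x)|$ while keeping $a$ and $s$ fixed.
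\item Suppose the supremum of $|f|$ over $|x|\ge2$ is $\eps$, and $a\ne0$. We vary $a$ and keep $s$ fixed. This shifts $f$ on each half-line by a constant of either sign, and $\iota$ is continuous at $a$.
\item Suppose that supremum is $\eps$, and $a=0$. Since $f$ is monotone on each half-line, we may assume that $f(2)=\int_2^\infty|f'|=\eps$. We move the largest local minimum slightly to the right, and restore $a$ and $s$ by a perturbation as above. This increases $f(2)$.
\end{itemize}
In each case $\|f\|$ strictly increases, while $I$ changes arbitrarily little.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGH} F.~Augeri, A.~Guionnet, J.~Husson, \emph{Large deviations for the largest eigenvalue of sub-Gaussian matrices}, Comm. Math. Phys. 383 (2021); arXiv:1911.10591.

\bibitem{Bol} E.~Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Comm. Math. Phys. 325 (2014).

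\bibitem{Buf} A.~Bufetov, \emph{Kerov's interlacing sequences and random matrices}, J. Math. Phys. 54 (2013); arXiv:1211.1507.

\bibitem{Cha} S.~Chatterjee, \emph{A generalization of the Lindeberg principle}, Ann. Probab. 34 (2006).

\bibitem{CDG} N.~A.~Cook, R.~Ducatez, A.~Guionnet, \emph{Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices}, arXiv:2302.14823.

\bibitem{DZ} A.~Dembo, O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{DE} I.~Dumitriu, A.~Edelman, \emph{Matrix models for beta ensembles}, J. Math. Phys. 43 (2002).

\bibitem{ES} L.~Erd\H{o}s, D.~Schr\"oder, \emph{Fluctuations of rectangular Young diagrams of interlacing Wigner eigenvalues}, Int. Math. Res. Not. (2018); arXiv:1608.05163.

\bibitem{FK} A.~Frieze, R.~Kannan, \emph{Quick approximation to matrices and applications}, Combinatorica 19 (1999).

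\bibitem{GNR} F.~Gamboa, J.~Nagel, A.~Rouault, \emph{Sum rules via large deviations}, J. Funct. Anal. 270 (2016); arXiv:1407.1384.

\bibitem{GNR2} F.~Gamboa, J.~Nagel, A.~Rouault, \emph{Sum rules and large deviations for spectral matrix measures}, arXiv:1601.08135.

\bibitem{GR} F.~Gamboa, A.~Rouault, \emph{Large deviations for random spectral measures and sum rules}, arXiv:0804.4322.

\bibitem{GH} A.~Guionnet, J.~Husson, \emph{Large deviations for the largest eigenvalue of Rademacher matrices}, Ann. Probab. 48 (2020); arXiv:1810.01188.

\bibitem{Ker} S.~Kerov, \emph{Transition probabilities for continual Young diagrams and the Markov moment problem}, Funct. Anal. Appl. 27 (1993).

\bibitem{Ker1} S.~Kerov, \emph{Asymptotics of the separation of roots of orthogonal polynomials}, St. Petersburg Math. J. 5 (1994).

\bibitem{KS} R.~Killip, B.~Simon, \emph{Sum rules for Jacobi matrices and their applications to spectral theory}, Ann. of Math. 158 (2003).

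\bibitem{Pis} G.~Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, in Lecture Notes in Math. 1206, Springer, 1986.

\bibitem{ST} D.~Shlyakhtenko, T.~Tao, \emph{Fractional free convolution powers}, Indiana Univ. Math. J. 71 (2022).

\bibitem{Sod} S.~Sodin, \emph{Fluctuations of interlacing sequences}, arXiv:1610.02690.

\bibitem{Tro} H.~Trotter, \emph{Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szeg\H{o}}, Adv. Math. 54 (1984).

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
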